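# AnchorChain: Optimal Communication Cost in Federated Learning at Every Participation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server trains a model by communicating in each round with a random subset of heterogeneous clients. FedChain (Hou et al., 2022) saves rounds by running a local update method before a global one. Its guarantees cover strongly convex, general convex and Polyak–Łojasiewicz (PL) objectives, but they do not match the accompanying lower bounds, which also ignore client sampling. We determine the optimal number of rounds in all three settings up to an absolute constant, for every number of clients and every sample size. The optimum is the cost of seeing enough clients plus the cost of optimizing. The upper bound comes from AnchorChain, which combines local proximal steps with a variance-reduced method that needs no full pass over the clients. For convex objectives it improves earlier rates by polynomial factors. The matching lower bounds hold for all randomized algorithms with any finite number of local steps.

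## 1 Introduction

Federated learning solves

$$\min_{x\in\mathbb R^d}\Big[F(x)=\frac1N\sum_{i=1}^N F_i(x)\Big],$$

where only client $i$ can evaluate $F_i$. Two features govern the difficulty. (i) *Heterogeneity:* the client objectives differ, and we assume

$$\max_i\sup_x\|\nabla F_i(x)-\nabla F(x)\|\le\zeta .\tag{1}$$

(ii) *Limited communication:* a round reaches only $S$ of the $N$ clients, and the server does not choose them.

Local update methods such as FedAvg benefit from a small $\zeta$. Global update methods such as accelerated SGD (ASG) converge faster at high accuracy. Hou et al. (2022) run one after the other. For $\beta$-smooth, $\mu$-strongly convex clients with $\kappa=\beta/\mu$ and initial gap $\Delta$, their chain FedAvg → ASG has error

$$\tilde O\Big(\min\{\Delta,\zeta^2/\mu\}\,e^{-R/\sqrt\kappa}+(1-S/N)\frac{\zeta^2}{\mu SR}\Big)$$

after $R$ rounds, given enough local steps. They prove analogous bounds for convex and PL objectives and for variance-reduced chains. Their lower bounds do not depend on $S$, so the optimal cost under sampling was left open.

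We find this cost. For target error $\epsilon$, let $h=\zeta^2/(\mu\epsilon)$. Up to logarithms, which we also determine, the answer is

$$\frac nS+M\Big(1+\frac{\sqrt n}S\Big),\qquad n=\min\{N,h\},\qquad M=\begin{cases}\sqrt{\min\{\kappa,h\}}&\text{convex clients,}\\ \kappa&\text{PL condition.}\end{cases}$$

Thus similarity always caps the effective number of clients. Under convexity it also caps the condition number, and under the PL condition it does not.

**Contributions.** Theorem 4.1 improves the guarantees of Hou et al. (2022, Theorems 4.1–4.4), and does not need their assumptions on function values. Theorem 5.1 matches it up to an absolute constant for all $1\le S\le N$ in all three settings. Two ingredients may be useful elsewhere. One is a second anchor in accelerated variance reduction, which lets the method use a sampled reference gradient with no logarithmic loss. The other is a PL instance with uniformly bounded heterogeneity on which local computation cannot uncover the next step.

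### 1.1 Related Work

Woodworth et al. (2020) analyze FedAvg and ASG under (1). Patel et al. (2024) show that ASG is optimal under full participation when heterogeneity is bounded only at the optimum. SCAFFOLD (Karimireddy et al., 2020) and 5GCS (Grudzień et al., 2023) handle client sampling, with rates that do not improve polynomially as $\zeta$ decreases. Wang (2026) studies capped participation under Hessian similarity, with lower bounds for zero-respecting algorithms.

Our upper bound builds on finite-sum methods. Woodworth and Srebro (2016) minimize sums of Lipschitz functions by applying Katyusha (Allen-Zhu, 2017) to Moreau envelopes. We follow this plan, with $\zeta$ in place of the Lipschitz constant. Envelopes appear in federated learning in Dinh et al. (2020) and H. Li et al. (2024). Our accelerated step modifies Katyusha and Varag (Lan et al., 2019), and the decreasing smoothing and regularization follow Allen-Zhu and Hazan (2016).

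For PL objectives we combine SARAH (Nguyen et al., 2017) with a SAGA table (Defazio et al., 2014), as do Z. Li et al. (2021b) and Oko et al. (2022). The polynomial part of our PL upper bound is already attained by PAGE (Z. Li et al., 2021a) when full passes are allowed.

Our convex lower bound uses the alternating chain of Arjevani and Shamir (2015) and the parallel, randomly rotated chains of Woodworth and Srebro (2016). Oracle lower bounds under the PL condition are due to Yue et al. (2023), Bai et al. (2024) and, for individually smooth components, Peng et al. (2026). From the last paper we take the idea of spreading a weak signal about each hidden direction over all components. Our gates adapt those of Arjevani et al. (2023). In our setting the instance must also satisfy (1) and withstand arbitrarily many queries per client contact.

## 2 Setting

Let $N\ge2$ and $1\le S\le N$. Each round draws $S$ distinct clients uniformly, independently of the past. Each of them makes at most $K$ adaptive queries to an unbiased gradient oracle of variance at most $\sigma^2$, and then reports to the server. The initial point is $0$, and the error of an output $\hat x$ is $\mathbb EF(\hat x)-F^*$.

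The $F_i$ are $\beta$-smooth and satisfy (1). We consider the three classes of Hou et al. (2022).

- **Strongly convex:** each $F_i$ is $\mu$-strongly convex, and $F(0)-F^*\le\Delta$.
- **General convex:** each $F_i$ is convex, and $F$ has a minimizer of norm at most $D$. Here we *define* $\mu=\epsilon/D^2$ and $\Delta=\beta D^2$.
- **PL:** $2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2$ for all $x$, and $F(0)-F^*\le\Delta$.

With $\log_+=\max\{0,\log\}$, put

$$\kappa=\frac\beta\mu,\quad h=\frac{\zeta^2}{\mu\epsilon},\quad k=\min\{\kappa,h\},\quad n=\min\{N,h\},\quad \ell(a)=1+\log_+\min\Big\{\frac\Delta\epsilon,\frac ha\Big\}.$$

A given client is missed for $R$ rounds with probability $e^{-R/\tau}$, where $\tau=1/\log\frac N{N-S}$ and $\tau=0$ if $S=N$. Note that $N/S-1\le\tau\le N/S$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants only.

## 3 The AnchorChain Framework

Consider the toy problem $F_{1,2}(x)=\frac\beta2x^2\mp\zeta x$. Replace each client objective by its Moreau envelope

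$$f_i(x)=\min_u\Big\{F_i(u)+\frac1{2\gamma}\|u-x\|^2\Big\}.$$

A client finds the minimizer $P_i(x)$ by local steps, and $\nabla f_i(x)=(x-P_i(x))/\gamma$. The two envelopes average to $(\beta x^2-\gamma\zeta^2)/(2+2\gamma\beta)$. The curvature is now at most $1/\gamma$, and the optimal value has moved by at most $\gamma\zeta^2/2$, however large $\beta$ is. Lemma C.2 establishes this trade-off for all convex clients. At error level $\delta$, the server can therefore work with smoothness of order $\min\{\beta,\zeta^2/\delta\}$.

AnchorChain uses one stage per error level. In the strongly convex and PL cases, set $\delta_0=\min\{\Delta,\zeta^2/\mu\}$, $\mu_j=\mu$ and $r_j=0$. In the general convex case, set $\delta_0=\min\{\Delta,2\zeta D\}$ and $\mu_j=r_j=\delta_j/(4D^2)$. In all cases,

$$\delta_j=2^{-j}\delta_0,\qquad h_j=\frac{\zeta^2}{\mu_j\delta_j},\qquad F_i^j=F_i+\frac{r_j}2\|\cdot\|^2,\qquad J=\Big\lceil\log_2\frac{2\delta_0}\epsilon\Big\rceil .$$

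We have $h_0\ge1$, with equality if $\delta_0<\Delta$.

Stage $j$ is *smoothed* if we are in one of the two convex cases and $\beta\delta_j>\zeta^2$. Its functions $f_i$ are then the envelopes of $F_i^j$ with $\gamma=\delta_j/(16\zeta^2)$, and $L=1/\gamma$. Otherwise $f_i=F_i^j$ and $L=2\beta$. When $h_j\ge N$, the server keeps a table $c=(c_1,\dots,c_N)$ of past gradients.

**Algorithm 1 (AnchorChain).**

1. *Warm start.* If $\delta_0<\Delta$, one sampled client runs local SGD on $F_i^0$ from $0$ and returns $\hat x_0$. Otherwise $\hat x_0=0$. Set $c=0$.
2. *Collection, only if $h_0\ge N$.* Let $A=\min\{h_0/N,\,2N\Delta/\epsilon\}$. For $1+\lceil\tau\log A\rceil$ rounds, set $c_i=\nabla f_i(0)$ for each sampled client, using the functions of stage $0$. If $A<h_0/N$ and some client has not appeared, stop and return $0$.
3. *Stages.* For $j=0,\dots,J-1$:
   - If $j\ge1$ and stage $j-1$ was unsmoothed and kept a table, add $(r_j-r_{j-1})\hat x_j$ to every $c_i$. For any other $j\ge1$, set $c=0$.
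   - Run the global method of Appendix A from $(\hat x_j,c)$ with parameters $L$, $\lambda=\mu_j/2$ and $\nu=\min\{N,h_j\}$. Call its output $(x,c)$.
   - If the stage is smoothed, use one more round to obtain $\hat x_{j+1}=P_i(x)$ from a sampled client. Otherwise $\hat x_{j+1}=x$.
4. Return $\hat x_J$.

Clients approximate all gradients and proximal points as described in Lemma C.3.

## 4 Convergence of AnchorChain

Define the coverage cost

$$\mathsf{Cov}=\frac nS+\tau\log_+\min\Big\{\frac hN,\frac{N\Delta}\epsilon\Big\}.$$

**Theorem 4.1.** *Let $\kappa,h,\Delta/\epsilon\ge1$. There is a $K$, independent of $d$ and polynomial in $N,\kappa,h,\Delta/\epsilon$ and $1+\sigma/\zeta$, with which Algorithm 1 has error at most $\epsilon$ after $O(\mathsf{Cov}+\mathsf{Opt})$ rounds, where:*

- ***Strongly convex:*** $\ \mathsf{Opt}=\sqrt k\,\ell(\kappa)+\dfrac{\sqrt{nk}}S\,\ell(\max\{\kappa,N\})$.
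- ***General convex:*** $\ \mathsf{Opt}=\sqrt k+\dfrac{\sqrt{nk}}S$.
- ***PL condition:*** $\ \mathsf{Opt}=\kappa\,\ell(1)+\dfrac{\kappa\sqrt n}S\,\ell(N)$.

The proof is in Appendix D.

**Table 1.** Rounds to reach error $\epsilon$, with logarithms omitted. The chains are those of Hou et al. (2022). Methods marked ♣ use passes over all clients. We charge $N/S$ rounds for a pass, although random sampling does not provide one that quickly.

| Setting | Method | Rounds |
|---|---|---|
| Strongly convex | FedAvg → ASG | $\sqrt\kappa+(1-S/N)h/S$ |
| Strongly convex | FedAvg → SSNM ♣ | $N/S+\sqrt{\kappa N/S}$ |
| General convex | FedAvg → ASG | $\sqrt\kappa+(1-S/N)\kappa^2h/S$ |
| Both convex cases | ASG | $\sqrt\kappa+(1-S/N)h/S$ |
| Both convex cases | Minibatch Katyusha ♣ | $N/S+\sqrt\kappa(1+\sqrt N/S)$ |
| Both convex cases | **This paper, upper and lower** | $n/S+\sqrt k(1+\sqrt n/S)$ |
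| PL | FedAvg → SGD | $\kappa+(1-S/N)\kappa h/S$ |
| PL | FedAvg → SAGA ♣ | $N/S+\kappa(N/S)^{2/3}$ |
| PL | PAGE ♣ | $n/S+\kappa(1+\sqrt n/S)$ |
| PL | **This paper, upper and lower** | $n/S+\kappa(1+\sqrt n/S)$ |

For example, take $S=\sqrt N$, $h=N^2$ and $\kappa=\Delta/\epsilon=N^4$. In both convex cases AnchorChain uses $O(N)$ rounds, while every earlier bound in the table is at least $N^2$. In the general convex case with many clients ($N\ge h$), the theorem reads

$$R=O\Big(\min\Big\{\sqrt{\frac{\beta D^2}\epsilon},\frac{\zeta D}\epsilon\Big\}+\frac{\zeta^2D^2}{S\epsilon^2}\Big).$$

The algorithm uses the problem parameters. We optimize the number of rounds only, and make no claim that $K$ is optimal.

## 5 Lower bounds

The lower bounds allow any randomized algorithm with exact function values and gradients. A client's query may depend on a shared random seed, on all answers obtained by anyone in earlier rounds, and on its own answers in the current round. Query points and messages are unrestricted.

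Let $R^*$ be the least $R\ge1$ for which there is a finite $K$ such that, in every dimension, some $R$-round algorithm has error at most $\epsilon$ on the whole class.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, if $\kappa,h,\Delta/\epsilon\ge C_0$, then $R^*=\Omega(\mathsf{Cov}+\mathsf{Opt})$ in each of the three settings.*

**Corollary 5.2.** *Under the same conditions, $R^*=\Theta(\mathsf{Cov}+\mathsf{Opt})$ for all $N\ge2$ and $1\le S\le N$.*

The proof is in Appendix E. For comparison, the bounds of Hou et al. (2022, Theorem 5.4 and Corollary 5.5) amount to $\min\{\sqrt\kappa,h^{1/5}\}$ rounds in the general convex case and $\sqrt\kappa\log_+\min\{\Delta/\epsilon,h/\kappa^{5/2}\}$ in the other two. They apply to zero-respecting, distance-conserving algorithms and impose (1) only on a ball. Our instances satisfy (1) everywhere.

# Appendices

## A Omitted Algorithm Definitions

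A global method receives functions $f_i$ with mean $f$, a point $x_0$, a table $c$, and parameters $L$, $\lambda$ and $\nu\in[1,N]$. It is in *table mode* if $\nu=N$. Otherwise $c=0$ throughout.

Let $B=2000$ and $m=\lceil B\nu/S\rceil$. Let $M=\sqrt{L/\lambda}$ in the convex cases and $M=L/\lambda$ in the PL case. Let $T=Em$ be the least multiple of $m$ with

$$T\ge B^2\big(M(1+\sqrt{m/S})+m\big).\tag{2}$$

In particular $E\ge B^2$. Epoch $s\in\{0,\dots,E-1\}$ consists of the steps $t=sm,\dots,sm+m-1$.

**Refresh$(w)$.** Over $m$ rounds with samples $\mathcal S_1,\dots,\mathcal S_m$, form

$$v=\frac1N\sum_ic_i+\frac1{mS}\sum_{r=1}^m\sum_{i\in\mathcal S_r}(\nabla f_i(w)-c_i).$$

Afterwards, in table mode, set $c_i=\nabla f_i(w)$ for every client seen. Return $v$.

**Algorithm 2 (convex cases).** Set $\alpha=B/T$, $p=1/(4m)$ and $z_0=w_0=\tilde z_0=x_0$. In epoch $s$, obtain $v_s=\text{Refresh}(w_s)$. Each step then uses a fresh sample $\mathcal S$:

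$$\begin{aligned}
y_t&=(1-\alpha-p)x_t+pw_s+\alpha z_t,\\
g_t&=v_s+\tfrac1S\textstyle\sum_{i\in\mathcal S}(\nabla f_i(y_t)-\nabla f_i(w_s)),\\
(1+\alpha)z_{t+1}&=(1-p)z_t+p\tilde z_s+\alpha y_t-(\alpha/\lambda)g_t,\\
x_{t+1}&=y_t+\alpha(z_{t+1}-z_t).
\end{aligned}$$

After the epoch, set $(w_{s+1},\tilde z_{s+1})=(x_t,z_t)$ for a uniformly random step $t$ of the epoch. Output $w_{s+1}$ and the table at the end of epoch $s$, for a uniformly random $s$.

The point $\tilde z_s$ is the second anchor. It absorbs the error in $v_s$, which persists for a whole epoch.

**Algorithm 3 (PL case).** Set $\eta=B/(\lambda T)$ and iterate $x_{t+1}=x_t-\eta g_t$. At the start of epoch $s$, put $w_s=x_{sm}$ and $g_{sm}=v_s=\text{Refresh}(w_s)$. At every other step, use a fresh sample to form

$$g_t=g_{t-1}+\tfrac1S\textstyle\sum_{i\in\mathcal S}(\nabla f_i(x_t)-\nabla f_i(x_{t-1})).$$

Output $x_t$ and the table at the end of its epoch, for a uniformly random $t<T$.

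Each method takes at most $2T=O\big(M(1+\sqrt\nu/S)+\nu/S\big)$ rounds.

## B Proofs for global update methods

In the analysis, $c$, $v_s$ and $g_t$ denote the vectors formed from *exact* gradients at the points actually queried. The server really uses $g_t+b_t$, where $b_t$ collects the errors of local computation. Suppose $\mathbb E\|b_t\|^2\le\bar b^2$ for all $t$.

Write $\bar f=f-\min f$, $G(x)=(\nabla f_i(x))_{i\le N}$ and $\|c\|_N^2=\frac1N\sum_i\|c_i\|^2$. Define

$$\Phi(x,c)=\bar f(x)+\omega\|G(x)-c\|_N^2,\qquad \frac1\omega=\begin{cases}L+\lambda N&\text{Algorithm 2,}\\ L\sqrt N+\lambda N&\text{Algorithm 3.}\end{cases}$$

**Theorem B.1.** *Let the $f_i$ be $L$-smooth with $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. For Algorithm 2, let the $f_i$ be convex and $f$ be $\lambda$-strongly convex. For Algorithm 3, let $f$ be $\lambda$-PL. The output $(x',c')$ satisfies*

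$$\mathbb E\Phi(x',c')\le\frac3B\,\mathbb E\Phi(x_0,c)+\frac{\bar b^2}\lambda\qquad\text{in table mode,}$$

$$\mathbb E\bar f(x')\le\frac3B\Big(\mathbb E\bar f(x_0)+\frac{\zeta^2}{\lambda\nu}\Big)+\frac{\bar b^2}\lambda\qquad\text{otherwise.}$$

We first record two properties of Refresh. In table mode, let $W_s=\mathbb E\|G(w_s)-c\|_N^2$ for $0\le s\le E$, with $c$ the table after $s$ epochs. Otherwise let $W_s=\zeta^2$. The error $e_s=v_s-\nabla f(w_s)$ has mean zero given the history before the call. Rounds are independent and sampling without replacement does not increase variance, so

$$\mathbb E\|e_s\|^2\le W_s/(mS).\tag{3}$$

In table mode a call misses a given client with probability $(1-S/N)^m\le1/4$. So the expected table error at $w_s$ after the call is at most $W_s/4$. Hence $W_{s+1}\le\frac12W_s+2\mathbb E\|G(w_{s+1})-G(w_s)\|_N^2$, which sums to

$$\sum_{s=0}^EW_s\le2W_0+4\sum_{s<E}\mathbb E\|G(w_{s+1})-G(w_s)\|_N^2.\tag{4}$$

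### B.1 Convergence of Algorithm 2 for strongly convex functions

*Proof.* Let $x^*$ minimize $f$, and let $V(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Convexity and smoothness of each $f_i$ give

$$\|G(x)-G(y)\|_N^2\le2LV(x,y).\tag{5}$$

Put $\vartheta=\alpha^2m/(\lambda S)$. By (2), we have $\alpha\le1/2$, $L\alpha^2\le\lambda/4$ and $\vartheta L\le B^{-2}$. In table mode $N/S\le m$, so also $\vartheta\lambda N\le B^{-2}$, and thus $\vartheta\le\omega/512$.

**One step.** Drop the indices, write $x^+,z^+$ for the new iterates, and set $V_t=V(x,y)+V(w,y)$. We have $x^+=(1-\alpha-p)x+pw+\alpha z^+$ and $1-\alpha-p\ge p$. Smoothness and strong convexity at $y$ give

$$\begin{aligned}\bar f(x^+)\le{}&(1-\alpha-p)\bar f(x)+p\bar f(w)-pV_t-\tfrac{\alpha\lambda}2\|y-x^*\|^2\\&+\alpha\langle\nabla f(y),z^+-x^*\rangle+\tfrac\lambda8\|z^+-z\|^2 .\end{aligned}$$

The update says that $\alpha(g+b)=\lambda[(1-p)(z-z^+)+p(\tilde z-z^+)+\alpha(y-z^+)]$. Apply the three-point identity to each term:

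$$\begin{aligned}\alpha\langle g+b,z^+-x^*\rangle\le\tfrac\lambda2\big[&(1-p)\|z-x^*\|^2+p\|\tilde z-x^*\|^2+\alpha\|y-x^*\|^2\\&-(1+\alpha)\|z^+-x^*\|^2-\tfrac34\|z^+-z\|^2-p\|z^+-\tilde z\|^2\big].\end{aligned}$$

Write $g=\nabla f(y)+e+\xi$. The sampling error $\xi$ of this step has conditional mean zero, and by (5) its conditional second moment is at most $2LV(w,y)/S$. The point $\tilde z$ is fixed before $e$ is drawn, and $z$ is fixed before $\xi$ is drawn. Young's inequality therefore gives

$$\begin{aligned}
-\alpha\mathbb E\langle e,z^+-x^*\rangle&=-\alpha\mathbb E\langle e,z^+-\tilde z\rangle\le\tfrac{\lambda p}2\mathbb E\|z^+-\tilde z\|^2+\tfrac{\alpha^2}{2\lambda p}\mathbb E\|e\|^2,\\
-\alpha\mathbb E\langle\xi,z^+-x^*\rangle&=-\alpha\mathbb E\langle\xi,z^+-z\rangle\le\tfrac\lambda4\mathbb E\|z^+-z\|^2+\tfrac{2\vartheta L}m\mathbb EV_t,\\
-\alpha\mathbb E\langle b,z^+-x^*\rangle&\le\tfrac{\alpha\lambda}2\mathbb E\|z^+-x^*\|^2+\tfrac{\alpha}{2\lambda}\bar b^2.
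\end{aligned}$$

Let $\Psi_t=\mathbb E[\bar f(x_t)+\frac\lambda2\|z_t-x^*\|^2]$, and let $\tilde\Psi_s$ be the same quantity at $(w_s,\tilde z_s)$. Add the displays, and use (3) and $p-2\vartheta L/m\ge1/(8m)$:

$$\Psi_{t+1}\le(1-p)\Psi_t+p\tilde\Psi_s-\alpha\mathbb E\bar f(x_t)-\frac{\mathbb EV_t}{8m}+\frac{2\vartheta}mW_s+\frac{\alpha\bar b^2}{2\lambda}.$$

**Summing.** By the choice of anchors, $m\tilde\Psi_{s+1}$ is the sum of $\Psi_t$ over epoch $s$. So the anchor terms total at most $\Psi_0/4+p\sum_{t<T}\Psi_t$. Also $\Psi_0\le2\mathbb E\bar f(x_0)$ and $\mathbb E\bar f(x')=\frac1T\sum_{t<T}\mathbb E\bar f(x_t)$. With $Y=\frac1m\sum_{t<T}\mathbb EV_t$, we get

$$B\,\mathbb E\bar f(x')+\frac Y8\le\frac52\mathbb E\bar f(x_0)+2\vartheta\sum_{s<E}W_s+\frac{B\bar b^2}{2\lambda}.\tag{6}$$

Without a table, the claim follows from $\vartheta E=B^2/(E\lambda mS)\le1/(\lambda\nu)$.

In table mode, (5) gives $\|G(x_t)-G(w_s)\|_N^2\le4LV_t$. So (4) becomes $\sum_{s\le E}W_s\le2W_0+16LY$. Since $\omega L\le1$, this yields $Y/8\ge\frac\omega{128}\sum_{s\le E}W_s-\frac\omega{64}W_0$. Insert this in (6) and use $2\vartheta\le\omega/256$:

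$$B\,\mathbb E\bar f(x')+\frac\omega{256}\sum_{s\le E}W_s\le3\,\mathbb E\Phi(x_0,c)+\frac{B\bar b^2}{2\lambda}.$$

The expected table error of the output is $\frac1E\sum_{s=1}^EW_s$, and $E\ge256B$. The claim follows. ∎

### B.2 Convergence of Algorithm 3 under the PL condition

*Proof.* By (2), $\eta L\le B^{-1}\min\{1,\sqrt{S/m}\}$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|^2-\tfrac1{4\eta}\|x_{t+1}-x_t\|^2+\tfrac\eta2\|g_t+b_t-\nabla f(x_t)\|^2 .$$

Let $Y_s$ be the sum of $\mathbb E\|x_{t+1}-x_t\|^2$ over epoch $s$, and let $Y=\sum_sY_s$. Within an epoch, $g_t-\nabla f(x_t)$ is a martingale starting at $e_s$. Its second moment is thus at most $W_s/(mS)+L^2Y_s/S$. Summing over $t$ and using the PL inequality,

$$B\,\mathbb E\bar f(x')+\frac Y{4\eta}\le\mathbb E\bar f(x_0)+\frac\eta S\sum_{s<E}W_s+\frac{\eta mL^2}SY+\frac{B\bar b^2}\lambda .$$

Without a table, the $Y$ terms can be dropped, and $\eta E/S=B/(\lambda mS)\le1/(\lambda\nu)$ gives the claim.

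In table mode, (4) gives $\sum_sW_s\le2W_0+4mL^2Y$. From $N\le mS\le(B+1)N$ and (2),

$$\frac{5\eta mL^2}S\le\frac1{8\eta},\qquad\frac{2\eta}S\le\omega,\qquad32\,\eta\omega mL^2\le\frac{32\sqrt{B+1}}B\le1.$$

The first two inequalities give

$$B\,\mathbb E\bar f(x')+\frac Y{8\eta}\le\mathbb E\Phi(x_0,c)+\frac{B\bar b^2}\lambda .$$

At any $x_t$ of epoch $s$, the refreshed table has expected error at most $W_s/2+2mL^2Y_s$. By the third inequality,

$$E\omega\,\mathbb E\|G(x')-c'\|_N^2\le\omega W_0+4\omega mL^2Y\le\omega W_0+\frac Y{8\eta}.$$

Add the last two displays and use $E\ge B$. ∎

## C Proofs for local update methods

Write $K=2K_0^2$. Each $F_i^j$ is $2\beta$-smooth, and these functions satisfy (1). Let $F^j$ be their mean. The first lemma is the FedAvg estimate of Hou et al. (2022).

**Lemma C.1.** *After $K_0$ steps of SGD on $F_i^0$ from $0$, with step size $1/(2\beta)$ and minibatch size $K_0$,*

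$$\mathbb EF^0(x)-\min F^0\le\Delta e^{-K_0\mu_0/(2\beta)}+\frac{\zeta^2+\sigma^2/K_0}{2\mu_0}.$$

*Proof.* A step along $g$ satisfies $F^0(x^+)\le F^0(x)-\frac1{4\beta}\|\nabla F^0(x)\|^2+\frac1{4\beta}\|g-\nabla F^0(x)\|^2$. The last squared norm has mean at most $\zeta^2+\sigma^2/K_0$. Apply the $\mu_0$-PL inequality and unroll. ∎

**Lemma C.2.** *Let differentiable, $\mu$-strongly convex $F_i$ satisfy (1), and let $f_i$ be their envelopes. The $f_i$ are $1/\gamma$-smooth and $\mu/(1+\gamma\mu)$-strongly convex. Moreover $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$, and for all $x$ and $i$,*

$$\bar f(x)\le F(x)-F^*+\gamma\zeta^2/2,\qquad F(P_i(x))-F^*\le\bar f(x)+\gamma\zeta^2 .$$

*Proof.* The first claim holds because the conjugate of $f_i$ is that of $F_i$ plus $\frac\gamma2\|\cdot\|^2$.

Fix $x$. Let $q_i(u)=F_i(u)+\|u-x\|^2/(2\gamma)$, let $q$ be the mean of the $q_i$, and let $P$ minimize $q$. By (1), $\|\nabla q_i(P)\|\le\zeta$ and $\|\nabla q(P_i)\|\le\zeta$. These functions are $1/\gamma$-strongly convex, so

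$$\|P_i-P\|\le\gamma\zeta,\qquad q_i(P)\le f_i(x)+\gamma\zeta^2/2,\qquad q(P_i)\le q(P)+\gamma\zeta^2/2 .$$

By the first inequality, every $\nabla f_i(x)$ is within $\zeta$ of $(x-P)/\gamma$, which bounds the variance. Averaging the second gives $f(x)\ge q(P)-\gamma\zeta^2/2\ge F^*-\gamma\zeta^2/2$. With the third, $F(P_i)\le q(P_i)\le f(x)+\gamma\zeta^2$. Since $f\le F$, both claims follow. ∎

**Lemma C.3.** *A $K$ of the size stated in Theorem 4.1 ensures the following in every stage $j$, conditionally on all client samples and random choices of the server. We have $\bar b^2\le\mu_j\delta_j/100$, and the closing proximal point has mean squared error at most $\delta_j/(16\beta)$.*

*Proof.* A client returns at most two gradients per round. In an unsmoothed stage it averages $K_0^2$ oracle answers for each, with root mean square (RMS) error at most $\sigma/K_0$.

In a smoothed stage it takes $K_0$ gradient steps on $q_i$ from $x$, with minibatch size $K_0$ and step size $\gamma/(1+2\beta\gamma)$. A noiseless step contracts the distance to $P_i(x)$ by the factor $1-1/(1+2\beta\gamma)$. Given $x$, the returned gradient therefore has RMS error at most

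$$e^{-K_0/(1+2\beta\gamma)}\|\nabla f_i(x)\|+\sigma/\sqrt{K_0}.\tag{7}$$

The error in $P_i(x)$ is $\gamma$ times as large.

It remains to bound the query points in the convex cases. Rescale so that $\beta=\zeta=1$, and let "poly" mean polynomial in the quantities of Theorem 4.1. The number of rounds and all coefficients of the algorithm are at most poly. Also $\|\nabla f_i(x)\|\le\|\nabla F_i^j(x)\|\le\text{poly}\cdot(1+\|x\|)$. By Lemma C.1 and strong convexity of $F^0$, the RMS norm of $\hat x_0$ is at most poly. Each round multiplies one plus the largest RMS norm of a stored vector by at most poly. So all these norms are at most $e^{\text{poly}}$, uniformly in $K_0$.

A polynomial $K_0$ thus makes the RMS value of (7) smaller than any prescribed inverse polynomial. Finally, $b_t$ is a linear combination of such errors whose coefficients have absolute sum at most $2m+3$. ∎

## D Proofs for AnchorChain

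*Proof of Theorem 4.1.*

**Collection.** Step 2 misses a given client with probability at most $1/A$. If $A<h_0/N$, the algorithm stops with probability at most $N/A=\epsilon/(2\Delta)$, which adds at most $\epsilon/2$ to the error. In that case we condition on not stopping. This does not affect later samples.

**Accuracy.** We prove by induction that

$$\mathbb EF^j(\hat x_j)-F^*\le\delta_j,\tag{8}$$

and that the left side in Theorem B.1 is at most $\delta_j/16$ after stage $j$. Since $F\le F^J$ and $\delta_J\le\epsilon/2$, this gives total error at most $\epsilon$. We use throughout that $F^*\le\min F^j\le F^*+\delta_j/8$.

If $\delta_0=\Delta$, then (8) is clear for $j=0$. Otherwise $\zeta^2/\mu_0=\delta_0$, and it follows from Lemma C.1 with polynomial $K_0$.

Assume (8) for $j$. In a smoothed stage $\gamma\mu_j=1/(16h_j)\le1$. By Lemma C.2, Theorem B.1 therefore applies in every stage with $\lambda=\mu_j/2$, and $\mathbb E\bar f(\hat x_j)\le2\delta_j$.

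We claim that the quantity multiplying $3/B$ in Theorem B.1 is at most $14\delta_j$. Without a table this holds because $\zeta^2/(\lambda\nu)=2\delta_j$. In table mode, $\|G\|_N^2\le\zeta^2+2L\bar f$ and $\omega\le1/(L+\lambda N)$, so

$$\omega\,\mathbb E\|G(\hat x_j)\|_N^2\le4\delta_j+\omega\zeta^2,\qquad\omega\zeta^2\le\min\{\zeta^2/L,\ 2\delta_jh_j/N\}.$$

There are four cases.

- *$j=0$.* If $A<h_0/N$, the table is exact. Otherwise collection multiplies the error of the zero table by at most $N/h_0$, so $\mathbb E\Phi\le8\delta_0$.
- *Stage $j-1$ kept no table.* Then $h_j\le4h_{j-1}<4N$, so $\omega\zeta^2\le8\delta_j$ and $\mathbb E\Phi\le14\delta_j$.
- *Stage $j-1$ was smoothed.* Then $2\beta\delta_j>\zeta^2$, so $L\ge\zeta^2/\delta_j$ and $\mathbb E\Phi\le7\delta_j$.
- *The table is carried over.* The shift preserves $G(\hat x_j)-c$, and $\omega$ at most doubles. So $\mathbb E\Phi\le2\delta_j+2\delta_{j-1}/16\le3\delta_j$.

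By Lemma C.3, the bound in Theorem B.1 is at most $42\delta_j/B+\delta_j/50\le\delta_j/16$.

In a smoothed stage, Lemma C.2 then bounds the expected $F^j$-gap of the exact point $P_i(x)$ by $\delta_j/8$. By smoothness, the gap at any $u$ is at most twice the gap at $P_i(x)$ plus $2\beta\|u-P_i(x)\|^2$. So in every stage $\mathbb EF^j(\hat x_{j+1})-\min F^j\le3\delta_j/8$. As $F^{j+1}\le F^j$, this proves (8) for $j+1$.

**Rounds.** The $h_j$ at least double from stage to stage and lie in $[1,16h]$. Also $J\le2+\log_2(\Delta/\epsilon)$. So for each $a\ge1$, only $O(\ell(a))$ stages have $h_j\ge a$. Since $\tau\le N/S$, steps 1 and 2 cost $O(1+\mathsf{Cov})$.

Stage $j$ costs $O(M_j+M_j\sqrt{\nu_j}/S+\nu_j/S)$, where $\nu_j=\min\{N,h_j\}$. Here $M_j=\sqrt{\min\{\beta/\mu_j,h_j\}}$ in the convex cases and $M_j=\kappa$ in the PL case. Each term grows geometrically until it becomes constant. Hence $\sum_j\nu_j\lesssim n\ell(N)$, and:

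- *Strongly convex:* $\sum M_j\lesssim\sqrt k\,\ell(\kappa)$ and $\sum M_j\sqrt{\nu_j}\lesssim\sqrt{nk}\,\ell(\max\{\kappa,N\})$.
- *General convex:* $\beta/\mu_j$ also doubles, so $\sum M_j\lesssim\sqrt k$ and $\sum M_j\sqrt{\nu_j}\lesssim\sqrt{nk}$.
- *PL:* $\sum M_j\lesssim\kappa\,\ell(1)$ and $\sum M_j\sqrt{\nu_j}\lesssim\kappa\sqrt n\,\ell(N)$.

Lemma F.1 bounds $n\ell(N)/S$ by $O(\mathsf{Cov}+\mathsf{Opt})$. ∎

## E Lower Bound

Only the notation of Sections 2, 4 and 5 carries over to this appendix. The letters $c,C$ denote positive absolute constants.

Fix $R$ and $K$, and suppose that in every dimension some algorithm has error at most $\epsilon$ on the class under discussion. We draw random instances, and $o(1)$ refers to $d\to\infty$ with everything else fixed. When describing what a query depends on, we condition on the seed and on all client samples.

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$.

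### E.1 The cost of unseen clients

**Lemma E.1.** *For the strongly convex and PL classes with $\kappa\ge1$ and $\Delta/\epsilon\ge C$,*

$$R\ge cn/S\qquad\text{and}\qquad R\ge\tau\log\big(c\min\{h/N,N\Delta/\epsilon\}\big).$$

*Proof.* Draw $u,v_1,\dots,v_N$ as in Lemma F.2 with $s_0=\mu\Delta/4$ and $s_1=\zeta^2/4$. Let $F_i(x)=\frac\mu2\|x\|^2-\langle v_i,x\rangle$, so that $F(x)-F^*=\|\mu x-u\|^2/(2\mu)$. With probability $1-o(1)$, we have $\|u\|^2\le\mu\Delta$ and $\|v_i-u\|\le\zeta$ for all $i$. The instance then lies in both classes.

Project $\mu\hat x$ onto the ball of radius $\sqrt{\mu\Delta}$. This does not increase the loss on that event, and the complement now contributes $o(1)$. Let $U$ be the number of clients never sampled. Lemma F.2 gives

$$\epsilon\ge c\,\mathbb E\min\Big\{\Delta,\frac{\zeta^2}\mu\Big(\frac1{N-U}-\frac1N\Big)\Big\}.$$

If $SR\le N/2$, the inner bracket is at least $1/(2SR)$, which forces $SR\ge ch$. This proves the first bound.

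For the second, assume $S<N$. The bracket is always at least $U/N^2$. Let $a=\zeta^2/(\mu N^2)$ and $\bar U=\mathbb EU=Ne^{-R/\tau}$. The events that two given clients are missed are negatively correlated, so $\mathbb EU^2\le\bar U+\bar U^2$. By Cauchy–Schwarz,

$$\mathbb E\min\{\Delta,aU\}\ge\mathbb E\frac U{1/a+U/\Delta}\ge\frac{\bar U^2}{\bar U/a+\mathbb EU^2/\Delta}\ge\frac13\min\{a\bar U,\Delta\bar U,\Delta\}.$$

Since $\Delta/\epsilon\ge C$, we conclude that $\epsilon\ge c\min\{\zeta^2/(\mu N),N\Delta\}e^{-R/\tau}$. ∎

### E.2 The strongly convex instance

**Lemma E.2.** *For the strongly convex class, any integer $1\le g\le N/2$ and any real $m\ge2$ with $gm^2\le c\kappa$,*

$$R\ge\tfrac14\,m\max\{1,g/S\}\,\log_+\big(c\min\{\Delta/\epsilon,\ h/(gm^2)\}\big).$$

*Proof.* **Construction.** Form $2g$ disjoint groups of $\lfloor N/(2g)\rfloor$ clients. Each holds a fraction $\pi\in[\frac1{4g},\frac1{2g}]$ of the clients. Pair the groups, and give each pair a chain of $J=R+\lceil m\rceil$ directions $u_1,\dots,u_J$. All $gJ$ directions together form a uniformly random orthonormal system.

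Let $q=1-1/m$, and for $a>0$ put

$$y_j=aq^{j-1},\qquad d_j=y_j-y_{j+1}=\frac{y_j}m,\qquad t_j=\frac{2\mu}\pi\sum_{l=j+1}^Jy_l\le8\mu gmaq^j .$$

Link $0$ of a chain is $-t_0\langle u_1,x\rangle$. For $1\le j<J$, link $j$ is $\phi_j(\langle u_j-u_{j+1},x\rangle)$. Here $\phi_j=0$ on $(-\infty,d_j/2]$, and $\phi_j'$ rises linearly from $0$ to $t_j$ on $[d_j/2,d_j]$ and then stays constant.

One group of each pair holds the even links and the other holds the odd links. Let $\varphi_i$ be the sum of the links of client $i$, with $\varphi_i=0$ for ungrouped clients. For a large radius $\varrho$, independent of $d$, set

$$F_i(x)=\mu\|x\|^2+\chi(\|x\|/\varrho)\,\varphi_i(x).$$

**Membership in the class.** Put $\Gamma=\mu gma^2$. The links of a client act on orthogonal subspaces. So $\varphi_i$ is convex, $32\mu gm^2$-smooth and $\Lambda$-Lipschitz, with $\Lambda^2=2\sum_jt_j^2\le128\mu gm^2\Gamma$. Also $\varphi_i(0)=0$.

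The product $\chi\varphi_i$ thus has gradient norm at most $5\Lambda$, and its Hessian is $\chi\nabla^2\varphi_i+O(\Lambda/\varrho)$ almost everywhere. For large $\varrho$, each $F_i$ is $\mu$-strongly convex and $(3+32gm^2)\mu$-smooth, and the heterogeneity is at most $10\Lambda$.

Let $x^*=\sum_{\text{chains}}\sum_jy_ju_j$, and take $\varrho>\|x^*\|$. The derivative of $F$ at $x^*$ along $u_j$ is $2\mu y_j+\pi(t_j-t_{j-1})=0$, so $x^*$ is the minimizer. Since $\phi_j\ge0$, we have $F(0)-F^*\le g\pi t_0a\le2\Gamma$. The instance therefore lies in the class if we choose $a$ so that

$$\Gamma=c\min\{\Delta,\zeta^2/(\mu gm^2)\}.$$

**Progress.** Give each chain a counter, with $p_0=0$. Set $p_r=p_{r-1}+1$ if round $r$ samples a holder of link $p_{r-1}$, and $p_r=p_{r-1}$ otherwise. Then $\mathbb Ep_R\le R\min\{1,S/g\}$.

Consider a modified run in which round $r$ is answered with all links of index above $p_{r-1}$ deleted. By induction, its transcript after round $r$ depends only on $u_1,\dots,u_{p_r}$ in each chain. Write $p=p_{r-1}$. During round $r$, a holder of link $p$ may also learn $u_{p+1}$, but its deleted links involve only $u_{p+2},u_{p+3},\dots$. The deleted links of the other group involve only $u_{p+1},u_{p+2},\dots$.

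So, given the directions on which a query depends, each direction in that client's deleted links is uniform on a sphere of dimension at least $d-gJ$. Its inner product with a query of norm at most $2\varrho$ tends to zero in probability. Longer queries see only $\mu\|x\|^2$. By a union bound over the at most $RSK$ queries, with probability $1-o(1)$ no deleted link affects any answer, and the two runs coincide.

In the same way, the projection of the output onto the ball of radius $\varrho$ has inner product at most $y_j/2$ with every $u_j$, $j>p_R$, with probability $1-o(1)$. Projection does not increase the distance to $x^*$. Strong convexity, Jensen's inequality and $q\ge e^{-2/m}$ give

$$\epsilon\ge c\mu\,\mathbb E\sum_{\text{chains}}\sum_{j>p_R}y_j^2\ge c\,\Gamma\,\mathbb Eq^{2p_R}\ge c\,\Gamma\exp\Big(-\frac{4R}m\min\{1,S/g\}\Big).$$

Rearranging proves the lemma. ∎

### E.3 The PL instance

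**Lemma E.3.** *For the PL class and any integers $1\le g\le N/2$ and $m\ge1$ with $m\sqrt g\le c\kappa$,*

$$R\ge\tfrac12\,m\lceil g/S\rceil\,\log_+\big(c\min\{\Delta/\epsilon,\ h/g\}\big).$$

*Proof.* **Construction.** Let $P=\lceil g/S\rceil$ and $J=\lceil R/P\rceil+m$. Write $x=(x_1,\dots,x_J)$ with blocks in $\mathbb R^d$, and put $a_j=ae^{-j/m}$ and $z_j=x_j/a_j$.

Independently for each $j$, draw $u_j,v_{1j},\dots,v_{Nj}$ as in Lemma F.2 with $s_0=1$ and $s_1=2g$. With probability $1-o(1)$, all $\|u_j\|\le2$ and all $\|v_{ij}-u_j\|\le2\sqrt g$. We check membership in the class on this event.

Let $\rho(z)=\chi(\|z\|/20)z$, so that $\|\rho\|\le40$ and its Jacobian has norm at most $5$. With $\psi_0=1$, define

$$\psi_j=\chi(8\|z_j-u_j\|),\qquad\theta_j=\chi(4\|z_j-u_j\|),\qquad\Theta_j=\psi_{j-1}\,\chi\Big(4\sum_{l=j}^{\min\{j+m-1,J\}}\theta_l\Big),$$

$$H=\sum_ja_j^2\Big[\tfrac12\|z_j\|^2+80-\psi_{j-1}\big(80+\langle u_j,\rho(z_j)\rangle\big)\Big],$$

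$$H_i=H-\sum_ja_j^2\,\Theta_j\,\langle v_{ij}-u_j,\rho(z_j)\rangle .$$

The mean of the $H_i$ is $H$.

**The PL inequality.** Let $Q_j$ be the $j$th bracket of $H$ plus $\frac12\|u_j\|^2$. It equals $80(1-\psi_{j-1})$ plus a convex combination of $\frac12\|z_j-u_j\|^2$ and $\frac12(\|z_j\|^2+\|u_j\|^2)$. Hence

$$\tfrac14\|z_j-u_j\|^2\le Q_j\le\tfrac12\|z_j\|^2+162.\tag{9}$$

All $Q_j$ vanish at $z=u$, so $H-H^*=\sum_ja_j^2Q_j$. Since $80+\langle u_{j+1},\rho(z_{j+1})\rangle\ge0$ and $\chi'\le0$,

$$\gamma_j:=a_j^{-1}\nabla_{x_j}H=z_j-\psi_{j-1}\nabla\rho(z_j)^\top u_j+t_j(z_j-u_j),$$

where $t_j\ge0$, and $t_j=0$ unless $\|z_j-u_j\|\le1/4$. There are two consequences.

- If $\|z_j\|>20$, then $\|\gamma_j\|\ge\|z_j\|-10\ge\|z_j\|/2$. With (9), this shows that $Q_j\le362+2\|\gamma_j\|^2$ everywhere.
- If $\|z_j\|\le20$ and $\psi_{j-1}=1$, then $\|\gamma_j\|\ge\|z_j-u_j\|$ and $Q_j=\frac12\|z_j-u_j\|^2$.

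Let $j_0$ be the first index with $\|z_j-u_j\|>1/8$, or $J+1$ if there is none. For $j<j_0$ we get $Q_j\le\frac12\|\gamma_j\|^2$. If $j_0\le J$, then $\psi_{j_0-1}=1$, so $\|\gamma_{j_0}\|\ge1/8$. Therefore

$$\sum_{j\ge j_0}a_j^2\le2ma_{j_0}^2\le128\,m\|\nabla H\|^2 .$$

Together these bounds give $H-H^*\le\frac12C_1m\|\nabla H\|^2$ for an absolute constant $C_1$. Set $F_i=C_1\mu mH_i$. Then $F$ is $\mu$-PL.

**Smoothness and heterogeneity.** The $j$th term of $H$ involves two adjacent blocks and has Hessian norm at most $C$ in $x$. So $H$ is $C$-smooth.

Each $\theta_l$ is nonnegative and $C$-smooth in $z_l$, which implies $\|\nabla\theta_l\|^2\le C\theta_l$. On the support of $\Theta_j$, the sum of the $\theta_l$ in its definition is at most $1/2$. The Hessian of that sum is block diagonal. Thus $\Theta_j$ has gradient and Hessian of norm at most $C$ in $z$.

The $j$th term of $H_i-H$ involves only blocks $j-1,\dots,j+m-1$, whose scales are within a factor $e$ of $a_j$. So in $x$ it has gradient norm at most $Ca_j\sqrt g$ and Hessian norm at most $C\sqrt g$.

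If $j<j'\le j+m$, then $\theta_{j'-1}=1$ on the closed support of $\Theta_{j'}$. That support is therefore disjoint from the closed support of $\Theta_j$. At any point, the contributing indices are more than $m$ apart and involve disjoint blocks. It follows that $\|\nabla(H_i-H)\|\le Ca\sqrt g$ and $\|\nabla^2H_i\|\le C\sqrt g$.

Put $\Gamma=\mu m^2a^2$. The $F_i$ are $C\mu m\sqrt g$-smooth, their squared heterogeneity is at most $C\mu g\Gamma$, and $F(0)-F^*\le C\Gamma$ by (9). The instance lies in the class for $\Gamma=c\min\{\Delta,\zeta^2/(\mu g)\}$.

**Progress.** We now use the unconditioned Gaussian law. Split the rounds into phases of length $P$. Consider a modified run that answers phase $j$ with $\psi_l$ and $\theta_l$ replaced by $0$ for all $l\ge j$. In that function $\Theta_j=\psi_{j-1}$, so the two terms containing $u_j$ combine to

$$-a_j^2\psi_{j-1}\big(80+\langle v_{ij},\rho(z_j)\rangle\big).$$

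The modified function of client $i$ thus depends only on $v_{ij}$ and on the random vectors of blocks before $j$.

A query in phase $j$ depends on those earlier blocks and on at most $(P-1)S+1\le g$ of the vectors $v_{ij}$. Since $2g(1/g-1/N)\ge1$, Lemma F.2 shows that each $u_l$ with $l\ge j$ is conditionally Gaussian with covariance $sI/d$ for some $s\ge1/2$. Such a vector lies in a given ball of radius $1/2$ with probability $o(1)$, uniformly in the center.

Hence, with probability $1-o(1)$, every query in phase $j$ has $\|z_l-u_l\|>1/2$ for all $l\ge j$. The true and modified functions agree near such points, so the runs coincide.

The modified output is independent of the last $m$ vectors $u_l$. By (9), with probability $1-o(1)$ each of these blocks has $Q_l\ge1/16$. Intersecting with the event that the instance lies in the class,

$$\epsilon\ge c\mu m\cdot ma^2e^{-2J/m}\ge c\,\Gamma e^{-2R/(Pm)}.$$

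Rearranging proves the lemma. ∎

### E.4 Proof of Theorem 5.1

In the strongly convex and PL cases, Lemma E.1 gives $R\gtrsim\mathsf{Cov}$. Indeed, the logarithm in $\mathsf{Cov}$ vanishes unless $h>N$. In that case $\tau\le n/S$, so the first bound of the lemma absorbs the constant inside the logarithm of the second.

Let $c\le1$ be a constant valid in Lemmas E.2 and E.3. Put $c'=c^2/e^2$, and take $C_0\ge4/c'$. We use the fact that $\log(cA)\ge1+\frac12\log A$ for $A\ge1/c'$. Note also that $\ell(k)=\ell(\kappa)$ and $\ell(n)=\ell(N)$.

**Strongly convex case.** Apply Lemma E.2 with $gm^2=c'k$. Its logarithm is then at least $\ell(\kappa)/2$. The choice $g=1$ gives $R\gtrsim\sqrt k\,\ell(\kappa)$. The choice $g=\lfloor\min\{N/2,c'k/4\}\rfloor$ gives

$$R\gtrsim\sqrt{k\min\{N,k\}}\,\ell(\kappa)/S.$$

If $n\le k$, this dominates the second term of $\mathsf{Opt}$. If $n>k$, that term is at most $n\ell(N)/S$, which is $O(R)$ by Lemma F.1 and the bounds already proved.

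**PL case.** Apply Lemma E.3 with $m=\lfloor c\kappa/\sqrt g\rfloor$. The choice $g=1$ gives $R\gtrsim\kappa\,\ell(1)$, which also covers the second term of $\mathsf{Opt}$ when $n<1/c'$. If $1/c'\le n\le\kappa^2$, the choice $g=\lfloor c'n\rfloor$ has $m\ge1$ and gives $R\gtrsim\kappa\sqrt n\,\ell(N)/S$. If $n>\kappa^2$, this term is at most $n\ell(N)/S$, and Lemma F.1 applies again.

**General convex case.** For $0<t\le\kappa$, consider the strongly convex class with $\mu'=t\epsilon/D^2$ and $\Delta'=t\epsilon/2$. Its minimizers have norm at most $D$, so it is contained in the general convex class. Its parameters are $\kappa'=\kappa/t$ and $h'=h/t$.

Take $t$ to be a large constant $C$, and enlarge $C_0$ accordingly. The strongly convex case gives $R\gtrsim n/S+\sqrt k+\sqrt{nk}/S$.

If $h>N$, also apply Lemma E.1 with $t=\max\{C,\min\{\kappa,\sqrt{h/N}\}\}$. Then

$$\min\{h'/N,N\Delta'/\epsilon\}\gtrsim\min\{\sqrt{h/N},N\kappa\}\ge\sqrt{\min\{h/N,N\kappa\}}.$$

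Since $\kappa=\Delta/\epsilon$ and $\tau\le n/S$, this gives $R\gtrsim\mathsf{Cov}$. ∎

## F Technical Lemmas

**Lemma F.1.** *We have $n\ell(N)/S\le\mathsf{Cov}+\ell(1)$. In each setting, $\ell(1)$ is at most twice the first term of $\mathsf{Opt}$.*

*Proof.* If $h\le N$, then $\ell(N)=1$ and the first claim is clear. Otherwise $n=N$, and $N/S\le1+\tau$ gives

$$\frac NS\ell(N)\le\frac NS+(1+\tau)(\ell(N)-1)\le\mathsf{Cov}+\ell(1).$$

In the strongly convex case, $\ell(1)\le\ell(\kappa)+\log k\le2\sqrt k\,\ell(\kappa)$. In the general convex case, $\ell(1)=1+\log k\le2\sqrt k$. In the PL case, use $\kappa\ge1$. ∎

**Lemma F.2.** *Let $u\sim\mathcal N(0,s_0I/d)$ and $\xi_1,\dots,\xi_N\sim\mathcal N(0,s_1I/d)$ be independent. Put $v_i=u+\xi_i-\frac1N\sum_l\xi_l$, so that the $v_i$ average to $u$. Given a fixed set of $t\ge1$ of the $v_i$, the vector $u$ is Gaussian with covariance $sI/d$, where*

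$$s\ge\tfrac12\min\{s_0,\ s_1(1/t-1/N)\}.$$

*Proof.* The mean of the observed vectors is $u$ plus independent Gaussian noise with covariance $s_2I/d$, where $s_2=s_1(1/t-1/N)$. The differences between observed vectors are uncorrelated with $u$ and with this mean, hence independent of the pair. So $s=s_0s_2/(s_0+s_2)\ge\frac12\min\{s_0,s_2\}$. ∎
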